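\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\tO}{\widetilde O}

\title{Linearly representable games and exact calculation of a player's Shapley value in $\tO(n^{7/4}K)$ bit operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study TU games in which the value of a coalition is a function $f$ of the sum of the nonnegative integer weights of its members. For $n$ players of total weight $K$, \citet{illes} calculated the Shapley value of one player in $O(n^3K)$ bit operations. Fast polynomial multiplication reduces this to $\tO(n^2K)$, where $\tO$ hides powers of $\log(nK)$. We give an exact deterministic algorithm that takes $\tO(n^{7/4}K)$ bit operations for arbitrary weights and $\tO(n^{3/2}K)$ for pairwise distinct weights, assuming that one evaluation of $f$ costs $\tO(n)$. Under the same assumption, the values of all players take $\tO(dnK)$ bit operations if there are $d$ different weights, and $\tO(n^{5/3}K)$ if the weights are pairwise distinct and $|f|\le K2^{n^{2/3}}$.
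\end{abstract}

\section{Introduction}
The Shapley value is hard to calculate even for weighted voting games \cite{deng}, but it becomes tractable when the weights are moderate integers. \citet{mann} showed this for voting games and \citet{aziz} for bankruptcy games. \citet{illes} treated all \emph{linearly representable} games at once: those in which the value of a coalition is a function $f$ of its total weight. The main theorem of that paper gives the Shapley value of one of the $n$ players in $O(n^3K)$ bit operations and $O(n^2K)$ bits of space, where $K$ is the total weight of the other players. It assumes that the player's weight is at most $2^n$ and that $f$ can be evaluated in linear time.

Faster methods have been developed for voting games with quota $q$. The dynamic program of \citet{uno} handles all players in $O(n^2q)$ arithmetic operations. \citet{kx} observed that the fast Fourier transform (FFT) saves a factor of about $n$, and \citet{kt} obtained all $n$ values in $O(nq\log q)$ arithmetic operations. The operands have about $n$ bits, so for a quota proportional to $K$ this means $\tO(n^2K)$ bit operations. The same method works for a general $f$, and this is the best exact bound we know of. Recent work on quadrature for Shapley values \cite{quadra} and on Fourier methods for counting knapsack solutions \cite{chen} gains speed by allowing an error.

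The exact methods above count the coalitions of each size and each weight, or calculate an equivalent table. Such a table has about $nK$ entries of up to $n$ bits, which accounts for the bound $n^2K$. We show that it need not be calculated. Under the assumptions of \cite{illes}, we find the exact Shapley value of a player in
\[
\tO(n^{7/4}K)\ \text{time}\qquad\text{and}\qquad \tO(n^{3/2}K)\ \text{space}.
\]
For pairwise distinct weights the bounds are $\tO(n^{3/2}K)$ and $\tO(nK)$. Since $\tO$ hides powers of $\log(nK)$, the running time improves on $n^2K$ by a power of $n$ whenever $\log K=n^{o(1)}$, and in particular for polynomially bounded weights.

The algorithm separates rare weights from frequent ones. For the rare weights, the Fourier transform of the table consists, on average, of much shorter numbers than the table itself. The frequent weights take few different values, so their contribution satisfies a small system of differential equations. Integration by parts joins the two pieces through a small number of integer polynomials, which can be recovered exactly by rounding.

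Several of our tools are known. \citet{ln} evaluated subset sum generating functions at roots of unity. Varying the precision from term to term is familiar from the calculation of partition numbers \cite{johansson}. Our differential system and our reduction modulo derivatives are special cases of classical constructions for hypergeometric integrals \cite{aomoto}. The subroutines from computer algebra are credited where they are used.

Section 2 fixes the model of computation, and Section 3 proves the estimate for rare weights. Section 4 contains the main result. Section 5 gives two bounds for all players together, one for few different weights and one for rarely repeated weights and moderate coalition values. Section 6 discusses what remains open.

\section{Preliminaries}
A TU game consists of a set $N$ of $n\ge2$ players and a function $v$ on its subsets with $v(\emptyset)=0$. With $N_{-i}=N\setminus\{i\}$, the Shapley value of player $i$ is
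\begin{equation}\label{eq:sh}
Sh(i)=\sum_{S\subseteq N_{-i}}c_{|S|}\big(v(S\cup\{i\})-v(S)\big),
\qquad c_k=\frac{k!\,(n-1-k)!}{n!}.
\end{equation}

All algorithms are deterministic. We measure time and space in bits on a random access machine. We write $[y^k]g$ for the coefficient of $y^k$ in $g$, and $\|g\|$ for the sum of the absolute values of the coefficients. We use the following standard results, in which \emph{quasi-linear} means linear up to a power of the logarithm (see \cite{gg} for the first two and \cite{brent} for the third).
\begin{itemize}
\item Polynomials with $k$ integer coefficients of $b$ bits can be multiplied in time quasi-linear in $kb$. Chinese remaindering is quasi-linear in the total length of the moduli.
\item Over a commutative ring in which $2$ is invertible, each of the following takes a number of ring operations quasi-linear in $k$: multiplying polynomials of degree at most $k$, evaluating such a polynomial at $k$ points, substituting $X+c$ into it, inverting an invertible power series modulo $X^k$, and expanding the numerator and denominator of $\sum_{j\le k}w_j/(X-u_j)$.
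\item A given complex $M$th root of unity can be calculated to $b$ bits in time quasi-linear in $b+\log M$.
\end{itemize}

\subsection{Integral representation}
The substitution $x=y/(1+y)$ in Euler's beta integral gives
\begin{equation}\label{eq:beta}
\int_0^\infty\frac{y^k}{(1+y)^{m+1}}\,dy=\frac{k!\,(m-1-k)!}{m!}
\qquad(0\le k<m).
\end{equation}
For $m=n$ this is $c_k$. Inserting it into \eqref{eq:sh} yields the integral formula of \citet{owen} in the variable $y$.

\subsection{Calculation with adaptive precision}
We will use approximate complex arithmetic, and we carry out the error analysis here once.

A \emph{circuit} is a sequence of polynomials in $\mathbb C[y]$, each with a prescribed length, that is, a prescribed number of coefficients. Some of them are inputs, whose coefficients are $M$th roots of unity or stored complex binary fractions. Each of the others is the sum, difference, product or coefficientwise product of two earlier ones, or is formed from a range of consecutive coefficients of an earlier one. The \emph{size} is the total length of all inputs, operands and results. The \emph{depth} is the length of the longest chain of operations. For example, if $M$ is a power of two, the FFT of length $M$ is a circuit of constant polynomials with size $O(M\log M)$ and depth $O(\log M)$. All parameters of our circuits are bounded by a polynomial in $nK$.

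\begin{lemma}\label{lem:precision}
Let $\beta,\eta\ge1$. Suppose that a circuit has size $\ell$ and depth $h=\tO(1)$, and that all its polynomials have norm at most $2^\beta$. Then all of them can be calculated with error at most $2^{-\eta}$ in norm, in time $\tO(\ell(\beta+\eta))$ and with $\tO(\beta+\eta)$ bits per coefficient. The algorithm does not need to know $\beta$.
\end{lemma}
\begin{proof}
We make trials with $\gamma=1,2,4,\dots$. In a trial, put $w=\lceil\eta\rceil+h(\gamma+2)+\lceil\log_2\ell\rceil$. We round the coefficients of every input and every result to $w+O(1)$ binary places, with error at most $2^{-w}$ each. The trial is abandoned as soon as the absolute values of the real and imaginary parts of the coefficients of a calculated polynomial add up to more than $2^\gamma$.

The norm is submultiplicative for both kinds of product. Hence, if the operands have passed the test and have errors at most $\varepsilon\le1$, the rounded result has error at most $(2^{\gamma+1}+1)\varepsilon+\ell2^{-w}$. By induction, the error at depth $k$ is at most $2^{k(\gamma+2)}\ell2^{-w}\le2^{-\eta}$. So any completed trial has the required accuracy.

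The tested quantity is at most $\sqrt2\,(2^\beta+1)$, so a trial with $\gamma\ge\beta+2$ is completed. There are therefore $O(\log 2\beta)$ trials, each working with numbers of $\tO(\beta+\eta)$ bits.
\end{proof}

For products of linear factors we fix a balanced binary tree whose leaves are the factors, and we identify a node with the set of leaves below it. Multiplying upwards in this \emph{product tree} is a circuit of quasi-linear size and logarithmic depth. The next lemma is its usual transpose \cite{tellegen}, with a bound on the norms.

\begin{lemma}\label{lem:tree}
Let $u_1,\dots,u_m$ be $M$th roots of unity. Suppose that $\Pi_T=\prod_{j\in T}(1+yu_j)$ has norm at most $2^\beta$ for every node $T$. For a polynomial $g$ of length $\ell$ and an integer $\nu$, the $m$ numbers
\[
[y^\nu]\Big(g\prod_{j\ne i}(1+yu_j)\Big)\qquad(1\le i\le m)
\]
are given by a circuit of size $\tO(m+\ell)$ and depth $O(\log 2m)$, with all norms at most $(1+\|g\|)2^{O(\beta\log 2m)}$.
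\end{lemma}
\begin{proof}
First calculate every $\Pi_T$. Then descend from the root, keeping at node $T$ the $|T|$ coefficients of $g\prod_{j\notin T}(1+yu_j)$ with indices $\nu-|T|+1,\dots,\nu$. Coefficients with negative index are zero. If $T$ has children $T'$ and $T''$, the list of $T'$ is a range of coefficients of the product of the list of $T$ and $\Pi_{T''}$, because $\deg\Pi_{T''}=|T|-|T'|$. Each step multiplies the norm by at most $2^\beta$, and the leaves hold the required numbers.
\end{proof}

\section{Linearly representable games}
We follow \citet{illes}, but also allow negative values.
\begin{defi}
A linear representation of $(N,v)$ consists of nonnegative integer weights $a_j$ $(j\in N)$ and a function $f:\mathbb N\to\mathbb Z$ such that $v(S)=f(a_S)$, where $a_S=\sum_{j\in S}a_j$.
\end{defi}

\begin{ex}\label{ex:games}
A weighted voting game with quota $q$ has $f(k)=1$ for $k\ge q$ and $f(k)=0$ otherwise. A bankruptcy game with claims $a_j$ and estate $E\le a_N$ has $f(k)=\max\{0,E-a_N+k\}$.
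\end{ex}

A player of weight zero has Shapley value zero and can be deleted without changing the other values. We therefore assume that all weights are positive. In particular $a_{N_{-i}}\ge n-1$. Put
\[
P_S(y,z)=\prod_{j\in S}(1+yz^{a_j}).
\]
The coefficients of $P_S$ form the table mentioned in the introduction. We need only the polynomial
\begin{equation}\label{eq:G}
G_i(z)=\sum_{k=0}^{n-1}c_k\,[y^k]P_{N_{-i}}(y,z)
=\int_0^\infty\frac{P_{N_{-i}}(y,z)}{(1+y)^{n+1}}\,dy,
\end{equation}
since grouping the terms of \eqref{eq:sh} by weight gives
\begin{equation}\label{eq:shG}
Sh(i)=\sum_{k=0}^{a_{N_{-i}}}\big(f(k+a_i)-f(k)\big)\,[z^k]G_i(z).
\end{equation}

We measure the repetition of weights in a coalition $S$ by
\[
\sigma_S=\big|\{(j,j')\in S\times S: a_j=a_{j'}\}\big|^{1/2}.
\]
If no weight occurs more than $\mu$ times in $S$, then $\sigma_S\le\sqrt{\mu n}$. For $|\zeta|=1$ define
\[
\beta_S(\zeta)=\max_T\ \log_2\|P_T(y,\zeta)\|,
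\]
where $T$ runs over the nodes of the product tree of $S$, and put $\beta_\emptyset=0$. Always $0\le\beta_S(\zeta)\le n$. The next lemma shows that for distinct weights the average is only $\tO(\sqrt n)$.

\begin{lemma}\label{lem:height}
Let $M$ be a power of two larger than every weight in $S$. Then
\[
\sum_{\zeta^M=1}\beta_S(\zeta)^2=O(M\sigma_S^2\log^3n)
\qquad\text{and}\qquad
\sum_{\zeta^M=1}\beta_S(\zeta)=O(M\sigma_S\log^{3/2}n).
\]
\end{lemma}
\begin{proof}
Fix a node $T$ and let $\psi_r(\zeta)=\sum_{j\in T}\zeta^{ra_j}$. Expanding the logarithm gives
\[
P_T(y,\zeta)\equiv\exp\Big(\sum_{r=1}^n(-1)^{r-1}\frac{\psi_r(\zeta)}{r}y^r\Big)\pmod{y^{n+1}}.
\]
The left side has degree at most $n$ and constant term $1$, and $\|\exp g\|\le\exp\|g\|$. Hence
\begin{equation}\label{eq:lognorm}
0\le\ln\|P_T(y,\zeta)\|\le\sum_{r=1}^n\frac{|\psi_r(\zeta)|}{r}.
\end{equation}

Let $\delta=\gcd(r,M)$. By orthogonality, the mean of $|\psi_r(\zeta)|^2$ over the $M$th roots of unity is the number of pairs $(j,j')\in T\times T$ with $a_j\equiv a_{j'}\pmod{M/\delta}$. A residue class modulo $M/\delta$ contains $\delta$ integers of $[0,M)$. If these are the weights of $n_1,\dots,n_\delta$ members of $T$, the class contributes $(\sum n_k)^2\le\delta\sum n_k^2$ pairs. So the mean is at most $\delta\sigma_T^2$.

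By \eqref{eq:lognorm} and Minkowski's inequality, the quadratic mean of $\ln\|P_T(y,\zeta)\|$ is at most
\[
\sigma_T\sum_{r=1}^n\frac{\sqrt{\gcd(r,M)}}{r}
\le\sigma_T\sum_{k\ge0}2^{-k/2}\sum_{r'=1}^n\frac1{r'}
=O(\sigma_T\log n).
\]
Nodes of the same depth are disjoint, so $\sum_T\sigma_T^2=O(\sigma_S^2\log n)$. Bounding the maximum of the squares by their sum proves the first statement. The second follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{rem}
If all weights in $S$ are equal, then $\beta_S(\zeta)=|S|$ for every $\zeta$ and nothing is gained. Subset sum algorithms remove repetitions by merging equal items \cite[Section 2.2]{kx}. That preserves the attainable sums but not the number of coalitions attaining them, so we need another method for frequent weights.
\end{rem}

\section{Shapley value of a single player}

\subsection{Notations and basic properties}
Fix a coalition $H\subseteq N$. Later it will consist of the players with frequent weights. Let
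\[
A=\{0\}\cup\{a_j:j\in H\},\qquad D=|A|.
\]
For $a\in A\setminus\{0\}$, let $m_a$ be the number of members of $H$ with weight $a$, and put $m_0=-n-1$. Define
\[
W(y,z)=\prod_{a\in A}(1+yz^a)^{m_a}=\frac{P_H(y,z)}{(1+y)^{n+1}}.
\]
For $a\in A$, an integer $0\le e\le n-|H|$ and $z>0$, define the \emph{moment}
\[
J_{e,a}(z)=\int_0^\infty\frac{y^e\,W(y,z)}{1+yz^a}\,dy.
\]
The integrand is $O(y^{-2})$ at infinity, so the integral converges.

\begin{lemma}\label{lem:ode}
The function $(n+1)!\,J_{e,a}$ is a polynomial of degree at most $a_H$ with integer coefficients between $0$ and $(n+1)!$. The moments satisfy
\begin{equation}\label{eq:ode}
zJ_{e,a}'=-a(e+1)J_{e,a}+\sum_{b\in A\setminus\{a\}}m_b(b-a)z^b\,\frac{J_{e,a}-J_{e,b}}{z^b-z^a}.
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be the integrand of $J_{e,a}$. Then
\begin{equation}\label{eq:integrand}
I=\frac{y^eP_H}{(1+y)^{n+2}}\quad\text{if }a=0,
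\qquad
I=\frac{y^eP_{H\setminus\{j\}}}{(1+y)^{n+1}}\quad\text{if }a=a_j,\ j\in H.
\end{equation}
The numerators have degree at most $n$ and $n-1$ in $y$, respectively. So \eqref{eq:beta} applies term by term and gives the degree bound, integrality and nonnegativity. The coefficients of $J_{e,a}$ add up to $J_{e,a}(1)\le\int_0^\infty(1+y)^{-2}dy=1$.

For \eqref{eq:ode}, put $x_b=yz^b/(1+yz^b)$. Let $\kappa_a=m_a-1$, and $\kappa_b=m_b$ for $b\ne a$. Logarithmic differentiation gives
\[
z\,\partial_zI=I\sum_{b\in A}b\kappa_bx_b,
\qquad
\partial_y(yI)=I\Big(e+1+\sum_{b\in A}\kappa_bx_b\Big).
\]
Consequently
\[
z\,\partial_zI-a\,\partial_y(yI)=-a(e+1)I+\sum_{b\ne a}m_b(b-a)\,x_bI.
\]
Integrate over $y$. The first term gives $zJ'_{e,a}$, as $I$ is a polynomial in $z$ with integrable coefficients. The second gives zero, as $yI$ vanishes at $0$ and at infinity. On the right side we use, for $z\ne1$,
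\[
\frac{x_b}{1+yz^a}=\frac{z^b}{z^b-z^a}\Big(\frac1{1+yz^a}-\frac1{1+yz^b}\Big).\qedhere
\]
\end{proof}

If $N_{-i}$ is the disjoint union of $H$ and $L$, then \eqref{eq:G} reads $G_i=\int_0^\infty P_LW\,dy$. We will cut $P_L$ into blocks of consecutive powers of $y$. The next lemma expresses the contribution of a block, however long, by only $D$ moments. Observe that $W$ and $1/W$ are power series in $y$ with coefficients in $\mathbb Z[z]$.

\begin{lemma}\label{lem:block}
Let $0\le s<e\le n-|H|$, $\lambda=e-s$ and $\Delta=e!/s!$. Let $Q\in\mathbb Z[y,z]$ have degree less than $\lambda$ in $y$. Define
\begin{equation}\label{eq:R}
g=\sum_{k=0}^{\lambda-1}\frac{\Delta}{s+k+1}\big([y^k](QW)\big)y^k,
\qquad
R_a(z)=-m_az^a\,[y^{\lambda-1}]\frac{g}{W\cdot(1+yz^a)}.
\end{equation}
Then $R_a\in\mathbb Z[z]$ for every $a\in A$, and
\begin{equation}\label{eq:block}
\int_0^\infty y^sQW\,dy=\frac1\Delta\sum_{a\in A}R_a(z)J_{e,a}(z).
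\end{equation}
\end{lemma}
\begin{proof}
Each $s+k+1$ divides $\Delta$, which gives integrality. Both sides of \eqref{eq:block} are polynomials in $z$, so it suffices to prove it for a fixed real $z>1$.

Let $\rho=\sum_{k<\lambda}\rho_ky^k$ be the series $g/W$ truncated modulo $y^\lambda$. Consider the rational function
\begin{equation}\label{eq:E}
\mathcal E=\Delta y^sQ-\frac{\partial_y(y^{s+1}\rho W)}{W}
=\Delta y^sQ-\partial_y(y^{s+1}\rho)-y^{s+1}\rho\sum_{a\in A}\frac{m_az^a}{1+yz^a}.
\end{equation}
Since $\rho W\equiv g\pmod{y^\lambda}$, we have
\[
\partial_y(y^{s+1}\rho W)\equiv\partial_y(y^{s+1}g)\equiv\Delta y^sQW\pmod{y^e}.
\]
Thus $\mathcal E/y^e$ has no pole at $0$. The last expression in \eqref{eq:E} is $O(y^{e-1})$ at infinity, and it has at most simple poles, at the distinct points $-z^{-a}$. So $\mathcal E/y^e$ is a linear combination of the fractions $1/(1+yz^a)$. Multiplying by $1+yz^a$ and setting $y=-z^{-a}$, we find that the coefficient of this fraction is
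\[
-m_az^a\sum_{k<\lambda}\rho_k(-z^a)^{\lambda-1-k}
=-m_az^a\,[y^{\lambda-1}]\frac{\rho}{1+yz^a}=R_a(z).
\]
We have shown that
\[
\Delta y^sQW=\partial_y(y^{s+1}\rho W)+\sum_{a\in A}R_a(z)\frac{y^eW}{1+yz^a}.
\]
The function $y^{s+1}\rho W$ vanishes at $0$ and is $O(y^{e+|H|-n-1})=O(1/y)$ at infinity. Integration gives \eqref{eq:block}.
\end{proof}

\subsection{Algorithm and complexity}
We first calculate the moments without expanding $P_H$. We solve \eqref{eq:ode} by the divide-and-conquer method of \citet{bostan}, and we multiply by its matrix with the method of \citet{gerasoulis}.

\begin{thm}\label{thm:moments}
Let $K\ge\max\{a_H,n-1\}$ and $0\le e\le n-|H|$. The $D$ polynomials $J_{e,a}$ $(a\in A)$ can be calculated exactly in time and space $\tO(DnK)$.
\end{thm}
\begin{proof}
Take the first $n+1$ primes larger than $K+2$. They are $\tO(K)$ by Chebyshev's estimate and can be found with a sieve. Each exceeds $n+1$, so their product exceeds $(n+1)!$. By Lemma \ref{lem:ode} and Chinese remaindering, it is enough to find the moments modulo one such prime $p$ in time $\tO(DK)$.

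Find a primitive root $\xi$ modulo $p$. Factoring $p-1$ and testing every residue takes time $\tO(K)$. Substitute $z=\xi+t$ and calculate the polynomials $u_a=(\xi+t)^a$ over $\mathbb F_p$. The elements of $A$ lie in $[0,p-2]$, so $z$ and all differences $u_b-u_a$ with $a\ne b$ are units of $\mathbb F_p[[t]]$. After clearing denominators, \eqref{eq:ode} can be reduced modulo $p$. Hence the vector $J=(J_{e,a})_{a\in A}$ satisfies
\[
dJ/dt=\mathcal MJ
\]
for a $D\times D$ matrix $\mathcal M$ over $\mathbb F_p[[t]]$. The initial vector $J^0=(J_{e,a}(\xi))_a$ costs $\tO(Dn)$: expand each numerator in \eqref{eq:integrand} at $z=\xi$ and apply \eqref{eq:beta}.

\emph{Multiplication by $\mathcal M$.} We claim that for any vector $Y$, the product $\mathcal MY$ modulo $t^k$ costs $\tO(Dk)$. Expanding $(b-a)(Y_a-Y_b)$ in \eqref{eq:ode} reduces this to four calculations of a vector of the form $\big(\sum_{b\ne a}w_b/(u_a-u_b)\big)_{a\in A}$ over the ring $\mathbb F_p[t]/(t^k)$. Put
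\[
\Phi(X)=\prod_{b\in A}(X-u_b),\qquad
\Psi(X)=\sum_{b\in A}w_b\frac{\Phi(X)}{X-u_b}.
\]
Writing $\Phi=(X-u_a)\Phi_a$, we have $\Phi'(u_a)=\Phi_a(u_a)$, which is a unit, and $\Phi''(u_a)=2\Phi_a'(u_a)$. Differentiating $\Psi$ at $u_a$ therefore gives
\[
\sum_{b\ne a}\frac{w_b}{u_a-u_b}
=\frac{\Psi'(u_a)-\frac12w_a\Phi''(u_a)}{\Phi'(u_a)}.
\]
Expanding $\Phi$ and $\Psi$ and evaluating the derivatives at all $u_a$ takes $\tO(D)$ ring operations. This proves the claim.

\emph{Solution of the system.} For $\nu\ge1$ and $\nu+k-1\le K$, consider the equation
\begin{equation}\label{eq:dac}
tY'+\nu Y-t\mathcal MY\equiv C\pmod{t^k}.
\end{equation}
Its coefficient of $t^j$ determines $(\nu+j)[t^j]Y$ from the earlier coefficients of $Y$. As $0<\nu+j<p$, there is a unique solution modulo $t^k$. For $k=1$ it is $C/\nu$. For $k>1$, put $k_0=\lceil k/2\rceil$ and find the solution $Y_0$ modulo $t^{k_0}$ recursively. Then $Y=Y_0+t^{k_0}Y_1$, where $Y_1$ solves \eqref{eq:dac} with $k$, $\nu$ and $C$ replaced by
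\[
k-k_0,\qquad\nu+k_0,\qquad t^{-k_0}\big(C-tY_0'-\nu Y_0+t\mathcal MY_0\big).
\]
The work outside the two recursive calls is $\tO(Dk)$, so the total is $\tO(Dk)$ as well.

Writing $J=J^0+tY$ turns our system into \eqref{eq:dac} with $k=K$, $\nu=1$ and $C=\mathcal MJ^0$. The moments have degree at most $K$, so the solution determines them completely. It remains to substitute $t=z-\xi$.
\end{proof}

We now combine the two parts. The polynomials $R_a$ are evaluated at each root of unity with only the precision needed at that root.

\begin{alg}\label{alg:main}
The input is a partition of $N_{-i}$ into $H$ and $L$, and a block length $B$. Put $K=a_{N_{-i}}$ and let $M$ be the power of two with $K<M\le2K$. Cut $\{0,\dots,|L|\}$ into $\lceil(|L|+1)/B\rceil$ blocks $\{s,\dots,e-1\}$ of length at most $B$. Each block has a polynomial $Q=\sum_{k<e-s}\big([y^{s+k}]P_L\big)y^k$, and hence polynomials $R_a$ given by \eqref{eq:R}.
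\begin{enumerate}
\item For each $M$th root of unity $\zeta$, calculate and store $R_a(\zeta)$ for all blocks and all $a\in A$, with error at most $1/8$.
\item For each block in turn:
\begin{enumerate}
\item recover every $R_a$ modulo $z^M-1$ by an inverse FFT and rounding;
\item calculate the moments $J_{e,a}$ by Theorem \ref{thm:moments};
\item add $\Delta^{-1}\sum_aR_aJ_{e,a}$ modulo $z^M-1$ to a running sum.
\end{enumerate}
\item Return the sum as a polynomial of degree less than $M$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:tradeoff}
If $\max\{D,\sigma_L\}\le B\le n$, then Algorithm \ref{alg:main} calculates $G_i$ exactly in time $\tO\big((nB+n^2D/B)K\big)$ and space $\tO(DnK)$.
\end{thm}
\begin{proof}
There are at most $2n/B$ blocks, and each has $e\le|L|+1=n-|H|$. By Lemma \ref{lem:block}, the final sum is congruent to $\int_0^\infty P_LW\,dy=G_i$ modulo $z^M-1$. Since $\deg G_i\le K<M$, it equals $G_i$. We now show how to carry out the steps.

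\emph{Step 1.} Fix $\zeta$ and substitute $z=\zeta$ in \eqref{eq:R}. We use a circuit with three parts.

The first part is the product tree of $P_L(y,\zeta)$. Its size is $\tO(n)$ and its norms are at most $2^{\beta_L(\zeta)}$.

The second part calculates, modulo $y^B$, the series $W$ and
\[
V=\frac1{W\prod_{a\in A}(1+y\zeta^a)}.
\]
Each is a product of at most $3n$ factors $(1+y\zeta^a)^{\pm1}$. We expand their numerators and denominators by product trees truncated modulo $y^B$. We invert a denominator $F$ by Newton's iteration $X\mapsto2X-FX^2$, starting from $X=1$ and keeping only the correct coefficients, whose number doubles until it reaches $B$. This has size $\tO(n)$. Any product of at most $3n$ such factors is dominated coefficientwise by $(1-y)^{-3n}$, so its truncations of length at most $B$ have norm at most $(3n)^B$. Every polynomial in this part arises from such truncations by a bounded number of sums and products. All norms are thus $2^{O(B\log n)}$.

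The third part treats the blocks. We cut $Q$ out of $P_L$ and obtain $g$ by a product with $W$, a truncation, and a coefficientwise product with the integers $\Delta/(s+k+1)\le n^B$. Now
\[
R_a(\zeta)=-m_a\zeta^a\,[y^{\lambda-1}]\Big(gV\prod_{b\in A\setminus\{a\}}(1+y\zeta^b)\Big),
\]
so Lemma \ref{lem:tree} gives all $D$ values. The products in that lemma have norm at most $2^D\le2^B$. The size is $\tO(B)$ per block, and $\tO(n)$ in total.

The whole circuit has size $\tO(n)$, depth $O(\log n)$ and norms at most $2^{\beta_L(\zeta)+O(B\log n)}$. By Lemma \ref{lem:precision}, it can be evaluated in time $\tO(n(\beta_L(\zeta)+B))$. Lemma \ref{lem:height} and $\sigma_L\le B$ give
\begin{equation}\label{eq:total}
\sum_{\zeta^M=1}\big(\beta_L(\zeta)+B\big)=\tO(BK).
\end{equation}
So Step 1 takes time $\tO(nBK)$. We store $O(nD/B)$ numbers of $\tO(\beta_L(\zeta)+B)$ bits for each $\zeta$, which is $\tO(DnK)$ bits by \eqref{eq:total}. The working space for one $\zeta$ is $\tO(n^2)=\tO(nK)$.

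\emph{Step 2.} The coefficients of $R_a$ modulo $z^M-1$ are the integers
\[
\frac1M\sum_{\zeta^M=1}R_a(\zeta)\zeta^{-k}\qquad(0\le k<M).
\]
Replacing $R_a(\zeta)$ by the stored values changes each of them by at most $1/8$. The stored values have absolute value $2^{\tO(n)}$. By Lemma \ref{lem:precision}, an inverse FFT with a further error of at most $1/8$ takes time $\tO(nK)$. Rounding then gives the exact integers.

Thus (a) costs $\tO(DnK)$ per block, and so does (b). In (c) we use the common denominator $n!\,(n+1)!$, which is possible because $\Delta$ divides $n!$. This leaves $D$ products of integer polynomials with $O(K)$ coefficients of $\tO(n)$ bits, which also cost $\tO(DnK)$. Over all blocks, Step 2 takes time $\tO(n^2DK/B)$, and its space can be reused.
\end{proof}

Our main result follows by choosing the parameters.

\begin{thm}\label{thm:main}
Let $\big(f,\{a_j:j\in N\}\big)$ be a linear representation of a game, let $i\in N$ and let $K=a_{N_{-i}}$. Assume that each of the values $f(k)$ and $f(k+a_i)$, $0\le k\le K$, can be calculated in time $\tO(n)$.
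\begin{enumerate}
\item[(a)] The Shapley value of player $i$ can be calculated exactly in time $\tO(n^{7/4}K)$ and space $\tO(n^{3/2}K)$.
\item[(b)] If no weight is shared by more than $\mu\le n$ players, it can be calculated exactly in time $\tO(\mu^{1/2}n^{3/2}K)$ and space $\tO(nK)$.
\end{enumerate}
\end{thm}
\begin{rem}
The assumption holds if $a_i\le2^n$ and $f$ can be evaluated in linear time. So part (a) applies to every game covered by \cite[Theorem 4.2]{illes}.
\end{rem}
\begin{proof}
For (a), let $H$ consist of the members of $N_{-i}$ whose weight occurs more than $\sqrt n$ times in $N_{-i}$, and let $L$ consist of the others. There are fewer than $\sqrt n$ such weights, so $D\le\lceil\sqrt n\,\rceil$. Also $\sigma_L\le n^{3/4}$. Theorem \ref{thm:tradeoff} with $B=\lceil n^{3/4}\rceil$ gives $G_i$ within the stated bounds.

For (b), take $H=\emptyset$ and $B=\lceil\sqrt{\mu n}\,\rceil$. Then $D=1$ and $\sigma_L\le B\le n$, so Theorem \ref{thm:tradeoff} applies again.

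In both cases we finish with \eqref{eq:shG}. This needs $O(K)$ evaluations of $f$ and $O(K)$ operations on integers of $\tO(n)$ bits.
\end{proof}

\begin{ex}
Consider the voting game with weights $1,1,2,3$ and quota $4$, and let $i$ be the player of weight $3$. To illustrate the reduction, let $H$ contain the two players of weight $1$ and use a single block with $s=0$ and $e=2$. Then $W=(1+yz)^2(1+y)^{-5}$, $Q=1+yz^2$, $\Delta=2$ and $g=2+(z^2+2z-5)y$. We obtain
\begin{align*}
R_0&=5(z^2-2z+3),& J_{2,0}&=(1+3z+6z^2)/30,\\
R_1&=-2z(z^2-4z+5),& J_{2,1}&=(1+3z)/12.
\end{align*}
Hence
\[
G_i=\tfrac12(R_0J_{2,0}+R_1J_{2,1})=\tfrac1{12}(3+2z+2z^2+2z^3+3z^4).
\]
Player $i$ is decisive when the preceding players weigh $1$, $2$ or $3$, so $Sh(i)=1/2$.
\end{ex}

\section{Shapley value of the whole game}
In this section $K=a_N$. Repeating Theorem \ref{thm:main} for every player would cost more than the known bound $\tO(n^2K)$. We show that the work can be shared in two cases.

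\subsection{Reverse recursion}
A player can be removed from $P_N$ by dividing by $1+yz^{a_i}$, which gives
\begin{equation}\label{eq:reverse}
[y^k]P_{N_{-i}}=\sum_{l=0}^k(-z^{a_i})^l\,[y^{k-l}]P_N.
\end{equation}
This is the reverse recursion of \cite{illes} in the form used in \cite{kt}. We need to apply it to only a part of the Fourier transform.

\begin{lemma}\label{lem:reverse}
Let $\Omega$ be a set of $M$th roots of unity and let $F:\Omega\to\mathbb C$. For $0\le j<n$ and $s$ modulo $M$, put
\[
U_j(s)=\frac1M\sum_{\zeta\in\Omega}F(\zeta)\,\zeta^s\,[y^j]P_N(y,\zeta).
\]
Then, for $i\in N$ and $0\le k<n$,
\begin{equation}\label{eq:U}
\frac1M\sum_{\zeta\in\Omega}F(\zeta)(\zeta^{a_i}-1)[y^k]P_{N_{-i}}(y,\zeta)
=\sum_{l=0}^k(-1)^l\big(U_{k-l}((l+1)a_i)-U_{k-l}(la_i)\big).
\end{equation}
\end{lemma}
\begin{proof}
Insert \eqref{eq:reverse} with $z=\zeta$ on the left side and exchange the sums.
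\end{proof}

\subsection{Algorithm and complexity}
When there are few different weights, the moments already contain the answer.

\begin{thm}\label{thm:types}
Suppose that the weights take $d$ different values and that each of $f(0),\dots,f(K)$ can be calculated in time $\tO(n)$. Then all Shapley values can be calculated exactly in time $\tO(dnK)$. In particular, time $\tO(nK^{3/2})$ suffices for any $d$.
\end{thm}
\begin{proof}
Take $H=N$ and $e=0$, so that $D=d+1$. By \eqref{eq:integrand} we have $J_{0,a_i}=G_i$. Apply Theorem \ref{thm:moments}, and then \eqref{eq:shG} once for each different weight. The last statement follows from $K\ge d(d+1)/2$.
\end{proof}

When weights are rarely repeated, we use Lemma \ref{lem:reverse} at the roots of unity where the numbers are short, and we treat the remaining roots one by one. The bound on $f$ below holds for both games of Example \ref{ex:games}.

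\begin{thm}\label{thm:all}
Suppose that
\begin{itemize}
\item no weight is shared by more than $\mu$ players,
\item each of $f(0),\dots,f(K)$ can be calculated in time $\tO(n)$, and
\item $|f(k)|\le K2^{n^{2/3}}$ for $0\le k\le K$.
\end{itemize}
Then all Shapley values can be calculated exactly in time $\tO(\mu n^{5/3}K)$.
\end{thm}
\begin{proof}
Let $B=\lceil n^{2/3}\rceil$, let $M$ be the power of two with $K<M\le2K$, and write $\beta=\beta_N$. Expand the integers $n!\,c_k$ in base $2^B$:
\[
n!\,c_k=\sum_r c_{k,r}2^{rB},\qquad0\le c_{k,r}<2^B.
\]
The index $r$ takes $\tO(n/B)$ values. By \eqref{eq:sh}, we have $n!\,Sh(i)=\sum_r2^{rB}Z_{i,r}$, where
\[
Z_{i,r}=\sum_{S\subseteq N_{-i}}c_{|S|,r}\big(f(a_S+a_i)-f(a_S)\big).
\]
It suffices to find each integer $Z_{i,r}$ with error less than $1/2$.

With one FFT, in time $\tO(nK)$, calculate binary fractions $F(\zeta)$ within $2^{-n-B-3}$ of $\sum_{k=0}^Kf(k)\zeta^{-k}$ for all $M$th roots of unity $\zeta$. They satisfy $|F(\zeta)|\le2^{\tO(B)}$. Put
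\[
\tau_{i,r}(\zeta)=F(\zeta)\,(\zeta^{a_i}-1)\sum_{k=0}^{n-1}c_{k,r}\,[y^k]P_{N_{-i}}(y,\zeta).
\]
If $F$ were exact, orthogonality and $K<M$ would give $Z_{i,r}=\frac1M\sum_\zeta\tau_{i,r}(\zeta)$. The factor multiplying $F(\zeta)$ has absolute value at most $2^{n+B}$, so this equation holds with error at most $1/8$. We split the sum into two parts and calculate the contribution of each with error at most $1/8$.

\emph{The split.} For each $\zeta$, evaluate the product tree of $P_N(y,\zeta)$ with error at most $1/4$. By Lemmas \ref{lem:precision} and \ref{lem:height}, this takes total time $\tO(n\sqrt{\mu n}\,K)$. Call $\zeta$ \emph{low} if, in every calculated polynomial, the absolute values of the real and imaginary parts add up to at most $2^{B+1}$. Otherwise call it \emph{high}. Then $\beta(\zeta)\le B+2$ for low roots and $\beta(\zeta)>B$ for high roots.

\emph{Low roots.} Apply Lemma \ref{lem:reverse} to the set of low roots. Their product trees, followed by $n$ FFTs, give all $U_j(s)$. We then form the sums \eqref{eq:U} for all $i$ and $k$, and combine them with the coefficients $c_{k,r}$. With balanced summation, this is one circuit of size $\tO(nK+n^3)$, depth $\tO(1)$ and norms $2^{\tO(B)}$. The $j$th smallest weight is at least $j/\mu$, so $n^2\le2\mu K$. By Lemma \ref{lem:precision}, the time is $\tO(\mu nKB)$.

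\emph{High roots.} For a high root $\zeta$ and each $r$, apply Lemma \ref{lem:tree} with $u_j=\zeta^{a_j}$, $g=\sum_kc_{k,r}y^{n-1-k}$ and $\nu=n-1$. Multiplying the results by $F(\zeta)(\zeta^{a_i}-1)$ gives all $\tau_{i,r}(\zeta)$. The circuit for $\zeta$ has size $\tO(n^2/B)$, and its norms are $2^{\tO(\beta(\zeta))}$ because $\beta(\zeta)>B$. We evaluate it with error at most $1/8$. By Lemma \ref{lem:height},
\[
\sum_{\zeta\text{ high}}\beta(\zeta)\le\frac1B\sum_{\zeta^M=1}\beta(\zeta)^2=\tO(\mu nK/B).
\]
So all high roots together take time $\tO(\mu n^3K/B^2)$. The results are added exactly in balanced trees, in time quasi-linear in their total length, and divided by $M$.

For our choice of $B$, both $\mu nKB$ and $\mu n^3K/B^2$ are $O(\mu n^{5/3}K)$.
\end{proof}

\section{Summary and possible extensions}
Under the assumptions of \cite{illes}, the exact Shapley value of a player takes $\tO(n^{7/4}K)$ bit operations. The exponent balances the cost $nBK$ of the calculation at roots of unity against the cost $n^2DK/B$ of the moments.

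\subsection{Several games with the same weights}
Algorithm \ref{alg:main} does not use $f$. Once $G_i$ is known, the value of player $i$ in another game with the same weights takes time $\tO(nK)$, under the same assumption on $f$. For voting games, \eqref{eq:shG} is a sum of consecutive coefficients of $G_i$. After storing the partial sums, each further quota therefore needs only one subtraction.

\subsection{Limitations}
Our bounds hide powers of $\log K$, so we claim no improvement when the weights are exponential in $n$. They depend on the total weight, and the algorithm of \citet{kt} can be faster for a voting game whose quota is much smaller than $K$. The space bounds improve on those of \cite{illes}, but we have not tried to minimize space.

For the whole game, Theorems \ref{thm:types} and \ref{thm:all} do not beat $\tO(n^2K)$ in every case. For instance, they give no improvement when half of the players have pairwise distinct weights and the other half share a few weights. We leave this case open, along with the question of whether the exponent $7/4$ for one player can be lowered to $3/2$ or below for arbitrary weights.

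\end{document}
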